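# The Stationary Laws of SGD in Deep Sigmoid Networks: At Most One for Each Way of Merging Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of constant step-size stochastic gradient descent (SGD) assumes that training has a unique stationary distribution. Known results rely on contraction, a separable loss, or noise that fills the parameter space. None of these holds in general for a neural network trained on small batches. We describe the stationary laws of SGD with weight decay on logistic networks of any depth and width, at any batch size and without injected noise. Suppose that the examples have a density, the label noise has full support, and the product of step size and weight decay is small. Then there are finitely many ergodic stationary laws: at most one for each partition of the hidden units into groups of identical units. Each has a density on the corresponding subspace, so at most one has a density on the whole parameter space. Almost every run either equidistributes with respect to that law or spends almost all its time near networks with identical units. The count is sharp for one hidden layer of any width, where we give a Gaussian example in which every partition carries a law. With dropout there is exactly one stationary law, and convergence to it is geometric from every initialization.

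## 1 Introduction

**Background and Motivation.** With a constant step size and fresh examples, SGD is a Markov chain on the parameters. Its stationary law has been interpreted as an approximate posterior (Mandt et al., 2017), used to derive fluctuation–dissipation relations (Yaida, 2019), and used to bound generalization error (Camuto et al., 2021). For neural networks, existence and uniqueness of this law are commonly taken as hypotheses, as in Chaudhari and Soatto (2018). To our knowledge, it was not known for any deep nonlinear network whether the noise in the data limits SGD to finitely many ergodic laws.

There are three obstacles. First, the noise is degenerate: one example changes each weight matrix by a matrix of rank one. Second, identical neurons stay identical, so the chain is reducible. Third, weight decay pulls the parameters toward the origin, where all neurons in a layer are identical. Arbitrarily close to these invariant sets, the noise across them is arbitrarily weak, so further stationary laws could accumulate there.

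**Theoretical Findings.** We show that identical neurons account for all non-uniqueness. The main step is to prove that a suitable finite string of examples doubles any small difference that separates nearly identical neurons. The length of the string does not grow as the difference shrinks, so this amplification overcomes a small weight decay at every scale.

- Proposition 1 identifies a partition of the neurons that SGD preserves almost surely.
- Theorem 1 shows that each partition carries at most one stationary law, and that this law has a density.
- Corollary 1 describes the time averages of a run from any initialization.
- Theorem 2 gives networks in which every partition carries a law.
- Theorem 3 proves geometric ergodicity under dropout.

## 2 Related Work

**SGD as a Markov Chain.** Dieuleveut et al. (2020) prove uniqueness of the stationary law for strongly convex losses. For nonconvex losses, Raginsky et al. (2017) inject Gaussian noise, Yu et al. (2021) assume a noise component with a density on the parameter space, and Azizian et al. (2024) assume a nondegenerate noise covariance. The closest conclusion to ours is that of Shirokoff and Zaleski (2024), who obtain a finite ergodic decomposition for losses that separate over coordinates. We treat the coupled loss of a deep network and derive the required irreducibility from the architecture. The passage from controllability to irreducibility is classical (Meyn and Tweedie, 2009, Chapter 7).

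**Invariant Sets of Training.** Fukumizu and Amari (2000) study the stability of networks with duplicated units. Chen et al. (2023) show that gradient noise can attract SGD to such networks, which they call stochastic collapse. Joudaki et al. (2026) show that equitable partitions of the weight graph give larger invariant subspaces, and Proposition 1(i) is their observation. Zhao et al. (2025) treat the data as a control and classify the data-independent invariant manifolds of two-layer networks. These works do not count stationary laws. Our proof of Theorem 2 uses the logarithmic drift method of stochastic persistence theory (Benaïm and Schreiber, 2019).

**Tangent Kernels and Fisher Information.** Fukumizu (1996) characterizes when a shallow sigmoid network has nonsingular Fisher information. For deep tanh networks, Fefferman (1994) and Vlačić and Bölcskei (2021) prove identifiability, and Grohs and Trödler (2026) study full rank of the parameter Jacobian. Lemma 3(a) is a statement of this kind, and we claim no novelty for it. We prove it because we also need a second-order version. To follow the effect of an update on hidden units, we use the factorization of the hidden-state tangent kernel into a propagator and a Gram matrix of layer inputs (Hazelden et al., 2026, Theorem 1).

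## 3 SGD Preserves a Partition of the Neurons

### 3.1 The Network and the Chain

Let $\sigma(u)=1/(1+e^{-u})$. The network has input dimension $n_0=d$, hidden widths $n_1,\dots,n_L$ with $L\ge1$, and one linear output:

$$h^0=x,\qquad u^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(u^\ell),\qquad f(\theta,x)=u^{L+1}.$$

Here $\theta=(W^\ell,b^\ell)_{\ell\le L+1}\in\mathbb R^p$. With $D^\ell=\operatorname{diag}\sigma'(u^\ell)$, the adjoints and gradients are

$$\delta^{L+1}=1,\quad \delta^\ell=D^\ell (W^{\ell+1})^\top\delta^{\ell+1},\quad \nabla_{W^\ell}f=\delta^\ell (h^{\ell-1})^\top,\quad \nabla_{b^\ell}f=\delta^\ell. \tag{1}$$

We use the squared loss, step size $\eta>0$, weight decay $\lambda$ and batch size $B\ge1$. Put $\rho=1-\eta\lambda$. Each step draws fresh i.i.d. examples $(x_j,y_j)$ and sets

$$\theta_{k+1}=\rho\,\theta_k+\frac\eta B\sum_{j=1}^B\bigl(y_j-f(\theta_k,x_j)\bigr)\nabla f(\theta_k,x_j). \tag{2}$$

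We write $P$ for the transition kernel.

**Standing Assumptions.**

1. The pair $(x,y)$ has a density, and $\mathbb E(|x|+|y|)^s<\infty$ for some $s\in(0,1]$.
2. For some nonempty open $O\subset\mathbb R^d$, the density has a positive lower bound on each compact subset of $O\times\mathbb R$.
3. $\eta(n_L+1)\le\frac12$ and $0<\eta\lambda\le\frac12$.

For example, $x$ may be Gaussian or uniform on a cube, and $y$ may be any bounded function of $x$ plus Gaussian noise.

### 3.2 A Partition Splits the Parameter Space into Three Parts

A *partition* $\Pi$ divides the units of each hidden layer into blocks. Let $\Pi_0$ have one block per layer, and let $\Pi_*$ consist of singletons. Let $E_\ell$ be the orthogonal projector onto block-constant vectors in layer $\ell$, with $E_0=I$ and $E_{L+1}=1$. Define

$$\begin{aligned}
M_\Pi&=\{\theta:\ W^\ell=E_\ell W^\ell E_{\ell-1},\ b^\ell=E_\ell b^\ell\ \text{ for all }\ell\},\\
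Z_\Pi&=\{\theta:\ W^\ell=(I-E_\ell)W^\ell(I-E_{\ell-1}),\ b^\ell=0\ \text{ for all }\ell\},\\
T_\Pi&=M_\Pi\oplus Z_\Pi,\qquad N_\Pi=T_\Pi^\perp .
\end{aligned}$$

On $M_\Pi$, units in a block have identical biases, incoming weights and outgoing weights. The larger space $T_\Pi$ is given by $W^\ell E_{\ell-1}=E_\ell W^\ell$ and $b^\ell=E_\ell b^\ell$.

> **Proposition 1 (The preserved partition).**
>
> (i) If $\theta\in T_\Pi$, its activations and adjoints are block-constant and equal those of its projection onto $M_\Pi$. In particular, $\nabla f(\theta,x)\in M_\Pi$.
>
> (ii) Among the partitions with $\theta\in T_\Pi$ there is a coarsest one, denoted $\Pi(\theta)$.
>
> (iii) Almost surely $\Pi(\theta_k)=\Pi(\theta_0)$ for all $k$. For this partition, each step multiplies the $Z_\Pi$-component by $\rho$.

*Proof.* Part (i) follows from the forward recursion and (1), since $W^\ell$ and its transpose preserve block-constant vectors.

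For (ii), let $\theta\in T_\Pi\cap T_{\Pi'}$. Then $W^\ell(E_{\ell-1}E'_{\ell-1})^k=(E_\ell E'_\ell)^kW^\ell$. These powers converge to the projectors of the finest common coarsening of $\Pi$ and $\Pi'$. The biases are constant on its blocks as well.

For (iii), part (i) shows that every $T_\Pi$ is invariant and gives the decay. Suppose $\theta_k\notin T_{\Pi'}$. Given the inputs, $\theta_{k+1}$ is affine in the labels, and it equals $\rho\theta_k\notin T_{\Pi'}$ when all residuals vanish. The labels for which $\theta_{k+1}\in T_{\Pi'}$ therefore form a null set. ∎

We call $X_\Pi=\{\theta\in M_\Pi:\Pi(\theta)=\Pi\}$ the *cell* of $\Pi$. It is open in $M_\Pi$. The cell $X_{\Pi_*}$ is the complement of finitely many proper subspaces of $\mathbb R^p$.

## 4 Each Partition Carries at Most One Stationary Law

Let $\operatorname{Bell}(n)$ be the number of partitions of an $n$-element set.

> **Theorem 1 (Finite ergodic decomposition).** There is $\varepsilon_0>0$, depending only on $n_0,\dots,n_L$ and $O$, such that the following hold whenever $\eta\lambda\le\varepsilon_0$, for every batch size.
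>
> (a) Each cell $X_\Pi$ carries at most one stationary law $\mu_\Pi$, and $X_{\Pi_0}$ carries exactly one.
>
> (b) Every stationary law is a convex combination of the $\mu_\Pi$. Hence there are at most $\prod_{\ell=1}^L\operatorname{Bell}(n_\ell)$ ergodic stationary laws.
>
> (c) Each $\mu_\Pi$ has a density on $M_\Pi$, and $P^k(\theta,\cdot)\to\mu_\Pi$ in total variation for $\mu_\Pi$-almost every $\theta$.
>
> In particular, at most one stationary law has a density on $\mathbb R^p$.

*Proof outline.* The complete proof is in Appendices A.1–A.5. We choose a base point $\theta_\Pi$ in each cell and show that some string of examples leads to it from every point of the cell.

**(1) Steer without weight decay.** On a cone of networks with positive weights, examples can separate any two units that lie in different blocks of $\Pi(\theta)$. The gradients then span $M_{\Pi(\theta)}$.

**(2) Amplify small differences.** Near $\theta_\Pi$, a string of examples from a fixed finite list doubles the $N_\Pi$-component and restores the $M_\Pi$-component. It does so by imitating a gradient flow that has a saddle near $\theta_\Pi$.

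**(3) Pass through successively finer partitions.** Zero residuals bring any network close to the origin, and from there close to $\theta_{\Pi_0}$. Step (2) moves it a fixed distance from $T_{\Pi_0}$. Step (1) then carries it near the base point of a finer partition, and we repeat. Compactness makes the tolerated weight decay independent of the starting point.

**Interpretation.** A network in $M_\Pi$ is a narrower network with one unit per block. Theorem 1 says that an ergodic regime of SGD is determined by which units have merged. Two local minima with the same pattern of merged units cannot support different ergodic laws, even at batch size one.

### 4.1 Every Run Either Equidistributes or Merges Neurons

Let $\pi_k$ be the empirical distribution of $\theta_0,\dots,\theta_{k-1}$. Let $\mathcal M=\bigcup_{\Pi\ne\Pi_*}M_\Pi$ be the set of networks with two identical units.

> **Corollary 1 (Equilibrium or collapse).** Let $\eta\lambda\le\varepsilon_0$. For every $\theta_0$, almost surely one of the following holds.
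>
> (i) The law $\mu_{\Pi_*}$ exists and $\pi_k\to\mu_{\Pi_*}$ weakly.
>
> (ii) For every $\varepsilon>0$, the fraction of iterates at distance at least $\varepsilon$ from $\mathcal M$ tends to zero.
>
> If $\mu_{\Pi_*}$ exists, then (i) has positive probability for every $\theta_0\in X_{\Pi_*}$.

*Proof.* By Lemma 1, almost surely $(\pi_k)$ is tight and its limit points are stationary. If none of them gives weight to $\mu_{\Pi_*}$, they are all carried by $\mathcal M$, and (ii) follows.

Suppose $\mu_{\Pi_*}$ exists, and put $g(\theta)=\mathbb P_\theta(\pi_k\to\mu_{\Pi_*})$. By the ergodic theorem, $g=1$ almost everywhere for $\mu_{\Pi_*}$. Appendix A.5 gives an open set $Q$, reachable from all of $X_{\Pi_*}$, and $c>0$ such that both $\mu_{\Pi_*}$ and $P^m(\theta,\cdot)$, for $\theta\in Q$, dominate $c\,\mathrm{Leb}|_Q$. Thus $g=P^mg$ has a positive lower bound on $Q$. This proves the last claim.

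If some limit point gives weight to $\mu_{\Pi_*}$, the run visits $Q$ infinitely often. By Lévy's zero–one law, $g(\theta_k)$ converges almost surely to the indicator of (i). On such runs the limit cannot be zero, so (i) holds. ∎

## 5 The Bound Is Attained, and Dropout Reduces It to One

### 5.1 Every Partition Can Carry a Stationary Law

> **Theorem 2 (Sharpness).** Let $L=1$, $d=3$ and $n_1=n$, and fix $\eta,\lambda$ satisfying Assumption 3. Let $x\sim\mathcal N(0,B^2I_3)$ and $y\sim\mathcal N(0,1)$ be independent. For all sufficiently large $B$, every cell carries a stationary law. If also $\eta\lambda\le\varepsilon_0$, there are exactly $\operatorname{Bell}(n)$ ergodic stationary laws.

The proof is in Appendix A.6. We take $O$ to be the unit ball, so $\varepsilon_0$ does not depend on $B$.

**Remarks.** Uniqueness of the stationary law is therefore false in general. The example also shows that the noise in the data alone can sustain a stationary density on all of $\mathbb R^p$. Its units are nearly saturated, and examples close to their decision boundaries push nearly identical units apart.

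### 5.2 Dropout Makes the Chain Geometrically Ergodic

Under *dropout*, each hidden activation in (2) is multiplied by an independent Bernoulli variable with mean in $(0,1)$, drawn afresh for each example.

> **Theorem 3 (Dropout).** Under the standing assumptions, SGD with dropout has exactly one stationary law $\mu$. It has a density on $\mathbb R^p$, and there are $C<\infty$ and $\beta<1$ with
> $$\|P^k(\theta,\cdot)-\mu\|_{\mathrm{TV}}\le C(1+|\theta|)\beta^k\qquad\text{for all }\theta,k .$$

The proof is in Appendix A.7. It does not require $\eta\lambda\le\varepsilon_0$.

## 6 Discussion

For the networks studied here, the hypothesis of a unique stationary law can fail, but it becomes a theorem once one specifies which units are identical. In particular, a stationary density on the parameter space is unique whenever it exists.

The results have several limits. The threshold $\varepsilon_0$ comes from compactness and is not explicit, and we give no useful mixing time. Sharpness is proved only for one hidden layer. For general data, we do not determine which partitions carry a law, or whether both outcomes of Corollary 1 can have positive probability. The assumptions exclude repeated passes over a finite data set. Finally, we use positivity of the logistic function to leave the origin. For tanh and ReLU, the hidden parameters can never leave the origin, so those activations need a further argument.

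## A Appendix

### A.1 Tightness

**Lemma 1.** With or without dropout, there is a continuous $V\ge1$ such that $PV\le\gamma V+C$ for some $\gamma<1$, and $c|\theta|^{s_1}\le V(\theta)\le C(1+|\theta|)$ for some $c,s_1>0$. From every $\theta_0$, the averaged laws $\mathbb E\pi_k$ are tight, the empirical laws $\pi_k$ are almost surely tight, and the limit points of both are stationary.

*Proof.* Let $A_\ell=|(W^\ell,b^\ell)|$ and $Y=1+\sum_j(|x_j|+|y_j|)$. Primes denote the next iterate. With $\tilde h_j=(h^L(x_j),1)$, the readout $v=(W^{L+1},b^{L+1})$ obeys

$$v'=\Bigl(\rho I-\frac\eta B\sum_j\tilde h_j\tilde h_j^\top\Bigr)v+\frac\eta B\sum_jy_j\tilde h_j. \tag{3}$$

By Assumption 3, the matrix has norm at most $\rho$. Together with (1), this gives

$$A'_{L+1}\le\rho A_{L+1}+CY,\qquad A'_\ell\le\rho A_\ell+CY^2\Bigl(1+\sum_{k>\ell}A_k\Bigr)^{L+1}\quad(\ell\le L).$$

Put $s_\ell=s(L+1)^{\ell-L-1}$. Subadditivity of $t\mapsto t^{s_\ell}$ gives

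$$\mathbb E\bigl[(A'_\ell)^{s_\ell}\mid\theta\bigr]\le\rho^{s_1}A_\ell^{s_\ell}+C\Bigl(1+\sum_{k>\ell}A_k^{s_k}\Bigr).$$

Hence $V=1+\sum_\ell K^\ell A_\ell^{s_\ell}$ works for large $K$, and $\sup_k\mathbb EV(\theta_k)<\infty$.

Next, $P\sqrt V\le\sqrt{\gamma V}+\sqrt C$. The martingale differences $\sqrt V(\theta_{k+1})-P\sqrt V(\theta_k)$ are bounded in $L^2$. The martingale strong law therefore gives $\limsup_k\pi_k(\sqrt V)<\infty$ almost surely. It also gives $\pi_k(Pg-g)\to0$ for all $g$ in a countable determining class of bounded continuous functions. Since $Pg$ is continuous, limit points are stationary. For the averaged laws, the same sum telescopes. ∎

### A.2 First and Second Derivatives Are Independent

Fix a nonzero $x_0\in O$ and define the open convex cone

$$\Theta_+=\{\theta:\ W^1x_0>0\ \text{ and }\ W^\ell>0\text{ for }\ell\ge2\},$$

with entrywise inequalities. On $\Theta_+$, every preactivation has positive derivative in the direction $x_0$. Let $\mathcal A_\ell$ be the real algebra of functions of $x$ generated by the coordinates of $h^0,\dots,h^\ell$. It contains $\sigma'(u_i^\ell)$ and $\sigma''(u_i^\ell)$, since these are polynomials in $h_i^\ell$.

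We use the following case of Ax (1971, Theorem 3). If real-analytic functions $z_1,\dots,z_k$ on $\mathbb R$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.

**Lemma 2.** Let $\theta\in\Theta_+$, and let $u_1,\dots,u_m$ be the distinct functions among the preactivations of hidden layer $\ell$. Then $1$ and the functions $\sigma(u_i),\sigma'(u_i),\sigma''(u_i)$ are linearly independent over $\mathcal A_{\ell-1}$.

*Proof.* Restrict a nontrivial relation to a generic line parallel to $x_0$. It stays nontrivial, and the $u_i$ stay distinct. We may therefore assume that the input is a scalar $t$ and all preactivations have positive derivative. We induct on $\ell$.

Let $G_j$ be the free abelian group generated by the preactivations of layer $j$, modulo constants. For $2\le j\le\ell$, a combination of these preactivations is affine in $h^{j-1}$. By induction, it lies in $\mathcal A_{j-2}$ only if it is constant. All earlier preactivations lie in $\mathcal A_{j-2}$, so the sum $G_1+\dots+G_\ell$ is direct.

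Choose a basis $z$ of $G_1+\dots+G_{\ell-1}$ and a basis $\zeta$ of $G_\ell$. The field $F=\mathbb R(t,e^z)$ contains $\mathcal A_{\ell-1}$, and hence contains $z$ and $\zeta$. By Ax's theorem, $t$ and the entries of $e^z,e^\zeta$ are algebraically independent. Thus the entries of $e^\zeta$ are independent indeterminates over $F$.

Write $u_i=a_i\cdot\zeta+\beta_i$ with $a_i$ integral and $\beta_i$ real. Our relation is an identity of rational functions in these indeterminates. Evaluate its coefficients at a value of $t$ where they are not all zero, and substitute $e^{\tau\gamma}$ for $e^\zeta$. For generic $\gamma$ near $\zeta'(0)$, the slopes $\kappa_i=a_i\cdot\gamma$ are positive and the pairs $(\kappa_i,\beta_i)$ are distinct. We obtain a nontrivial real linear relation among $1$ and the functions $\sigma^{(q)}(\kappa_i\tau+\beta_i)$, $q=0,1,2$.

Among the indices that occur, choose $i$ with the largest $\kappa_i$. At $\tau=(-\beta_i+\pi\sqrt{-1})/\kappa_i$, its three functions have poles of orders $1,2,3$. All other functions that occur are holomorphic there. This is a contradiction. ∎

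In particular, the affine span of the vectors $h^\ell(x)$ consists of all vectors that are constant on units with equal preactivations.

Call $\theta$ *$\Pi$-regular* if $\theta\in T_\Pi\cap\Theta_+$ and, within each layer, different blocks have different preactivations. Then $\Pi(\theta)=\Pi$, and the projection of $\theta$ onto $M_\Pi$ is also $\Pi$-regular.

For $\theta\in M_\Pi$, let $H(x)=\nabla^2_\theta f(\theta,x)$. By Proposition 1(i), $H(x)$ preserves $M_\Pi$ and annihilates $Z_\Pi$. Being symmetric, it also preserves $N_\Pi$. In a direction $\xi=(\xi_W^\ell,\xi_b^\ell)_\ell\in N_\Pi$, the derivatives of the preactivations and adjoints are

$$\begin{aligned}
\dot u^\ell&=\xi_W^\ell h^{\ell-1}+\xi_b^\ell,\\
\dot\delta_i^\ell&=\bigl\langle\delta^{\ell+1},\ W^{\ell+1}_{\cdot i}\,\sigma''(u_i^\ell)\,\dot u_i^\ell+(E_{\ell+1}\xi_W^{\ell+1})_{\cdot i}\,\sigma'(u_i^\ell)\bigr\rangle .
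\end{aligned} \tag{4}$$

Indeed, by induction $\dot h^\ell$ and $\dot\delta^\ell$ sum to zero on each block, so the block-constant weights do not propagate them. Note that $\dot\delta^\ell$ is the $b^\ell$-component of $H(x)\xi$.

**Lemma 3.** Let $\theta\in M_\Pi$ be $\Pi$-regular.

(a) The vectors $\nabla f(\theta,x)$, $x\in O$, span $M_\Pi$. In particular, the vectors $\delta^\ell(x)$ span the range of $E_\ell$.

(b) Suppose $\xi\in N_\Pi$ has $\dot u_i^\ell\not\equiv0$ for some hidden unit. Then there are finitely many $x_j\in O$ and $c_j\in\mathbb R$ with
$$\sum_jc_j\nabla f(\theta,x_j)=0,\qquad \sum_jc_jH(x_j)\xi\ne0 .$$

*Proof.* Let $q^k(x)$ be block-constant vectors with entries in $\mathcal A_{k-1}$. Set $g^1=q^1$ and $g^{k+1}=W^{k+1}D^kg^k+q^{k+1}$. Then $g^k$ is block-constant with entries in $\mathcal A_{k-1}$, and $g^{L+1}=\sum_k\langle\delta^k,q^k\rangle$. We claim that

$$g^{k+1}\equiv0\ \text{ and }\ q^{k+1}\text{ affine in }h^k\quad\Longrightarrow\quad g^k\equiv0. \tag{5}$$

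For a block $J$, the coefficient of $\sigma'(u_J^k)$ in an entry of $g^{k+1}$ is $g_J^k$ times a positive sum of weights. Lemma 2 makes this coefficient vanish, which proves (5).

(a) Let $v\in M_\Pi$ be orthogonal to the gradients on $O$, and hence, by analyticity, to all gradients. Take $q^k=v_W^kh^{k-1}+v_b^k$. Then $g^{L+1}\equiv0$, so (5) gives $g^k\equiv0$ and $q^k\equiv0$ for all $k$. By Lemma 2, $v=0$.

(b) If the claim fails, linear algebra gives $v\in M_\Pi$ with $\dot\delta_i^\ell(x)=\langle v,\nabla f(\theta,x)\rangle$ on $O$, and hence everywhere. Take $q^k$ as in (a), but subtract from $q^{\ell+1}$ the vector paired with $\delta^{\ell+1}$ in (4). Again $g^{L+1}\equiv0$, and (5) gives $g^{\ell+1}\equiv0$. In each entry of this identity, the coefficient of $\sigma''(u_i^\ell)$ is a nonzero multiple of $\dot u_i^\ell\in\mathcal A_{\ell-1}$. This contradicts Lemma 2. ∎

### A.3 Steering and Amplification

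A *program* is a finite list of pairs $(x,r)\in O\times\mathbb R$. Each pair acts by

$$\theta\mapsto\rho\theta+r\nabla f(\theta,x). \tag{6}$$

This is the update (2) for a batch of $B$ copies of $(x,f(\theta,x)+r/\eta)$. We also allow $\rho=1$, and then call the program *undamped*.

If $\theta\notin T_{\Pi'}$, at most one value of $r$ sends it into $T_{\Pi'}$. Perturbing the values of $r$ one after another gives the following fact.

**Avoidance.** If a program takes $\theta$ into an open set, then some program does so without changing $\Pi(\theta)$.

**Lemma 4.** Let $\theta\in\Theta_+$ and $\Pi=\Pi(\theta)$. Every $\Pi$-regular point of $\theta+M_\Pi$ can be reached from $\theta$ by an undamped program.

*Proof.* We first reach some $\Pi$-regular point. Let $\Lambda$ group together the units of each layer that have equal preactivations, and let $E_\ell$ be its projectors. By Lemma 2, $b^\ell$ is block-constant and $W^\ell$ maps block-constant vectors to block-constant vectors. There are two cases.

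Suppose that every $\delta^\ell(x)$, $x\in O$, is block-constant. The projection of $\theta$ onto $M_\Lambda$ is then $\Lambda$-regular, with the same activations and adjoints as $\theta$. By Lemma 3(a), the vectors $\delta^{\ell+1}(x)$ span the range of $E_{\ell+1}$. Since $(W^{\ell+1})^\top\delta^{\ell+1}=(D^\ell)^{-1}\delta^\ell$, the transposed weights also preserve block-constant vectors. Hence $\theta\in T_\Lambda$, so $\theta$ is $\Lambda$-regular and $\Lambda=\Pi$.

Otherwise, choose $x'\in O$ for which some $\delta^\ell(x')$ is not block-constant, and take the least such $\ell$. Differentiating the step $(x',r)$ at $r=0$ gives

$$\dot u^k(x)=\bigl(1+\langle h^{k-1}(x),h^{k-1}(x')\rangle\bigr)\delta^k(x')+W^kD^{k-1}(x)\,\dot u^{k-1}(x),$$

with no second term when $k=1$. This is the feedforward case of the factorization in Hazelden et al. (2026). It shows that $\dot u^k(x')$ is block-constant for $k<\ell$ but not for $k=\ell$. A small generic step therefore splits a block of $\Lambda$, merges none, stays in $\Theta_+$ and preserves $\Pi(\theta)$. After finitely many such steps, the first case applies.

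By Lemma 2, a point of $(\theta+M_\Pi)\cap\Theta_+$ fails to be regular exactly when, in its projection onto $M_\Pi$, two blocks of a layer have equal biases and equal incoming weights. Each such condition has codimension at least two. The regular points therefore form a connected open set.

At a regular point, choose inputs whose gradients form a basis of $M_\Pi$. Apply the inverse function theorem in the variables $r$, with the starting point as a parameter. It gives a neighbourhood in which every point can be steered to every other. Connectedness completes the proof. ∎

For each $\Pi$, fix a $\Pi$-regular *base point* $\theta_\Pi\in M_\Pi$.

**The Reset.** Let $m=\dim M_\Pi$, and choose $x_1,\dots,x_m\in O$ whose gradients at $\theta_\Pi$ form a basis of $M_\Pi$. The implicit function theorem gives smooth functions $r_j(\theta,\rho)$ near $(\theta_\Pi,1)$, vanishing at that point, such that the program $(x_j,r_j)$ takes $\theta$ to a point $R(\theta,\rho)$ with $M_\Pi$-component $\theta_\Pi$.

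At points of $M_\Pi$, the derivative of $R(\cdot,1)$ on $N_\Pi$ is the product of the matrices $I+r_jH$ along the program. Indeed, this product preserves $N_\Pi$. The remaining terms, which come from varying the $r_j$, lie in $M_\Pi$ and must therefore sum to zero. We shrink the domain of $R$ so that this derivative is within $\frac12$ of the identity.

An *amplifier* is a smooth map $\Psi(\theta,\rho)$, defined near $(\theta_\Pi,1)$, that applies a fixed program and then the reset. If it has $k$ steps in total, Proposition 1 gives $\Psi(\theta_\Pi+z,\rho)=\theta_\Pi+\rho^kz$ for small $z\in Z_\Pi$. Let $A:N_\Pi\to N_\Pi$ be its derivative on $N_\Pi$ at $(\theta_\Pi,1)$. Then

$$\Psi(\theta_\Pi+z+\xi,\rho)=\theta_\Pi+\rho^kz+A\xi+o(|\xi|)\qquad\text{as }(z,\xi,\rho)\to(0,0,1), \tag{7}$$

where $\xi\in N_\Pi$ and the error lies in $Z_\Pi\oplus N_\Pi$.

**Lemma 5.** There is a finite list of amplifiers such that every nonzero $\xi\in N_\Pi$ satisfies $|A\xi|>3|\xi|$ for at least one of them.

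*Proof.* By compactness of the unit sphere, it suffices to treat a single $\xi$.

We first arrange the hypothesis of Lemma 3(b). If it already holds, put $(\theta',\xi')=(\theta_\Pi,\xi)$. Otherwise all $\dot u^\ell$ vanish, and Lemma 2 gives $\xi_b^\ell=0$ and $\xi_W^\ell E_{\ell-1}=0$ for all $\ell$. Since $\xi\ne0$ lies in $N_\Pi$, we have $E_{\ell+1}\xi_W^{\ell+1}\ne0$ for some $\ell\ge1$. By (4) and Lemma 3(a), $\dot\delta^\ell(x)\ne0$ for some $x\in O$. A small undamped step $(x,r)$ takes $\theta_\Pi$ to a regular $\theta'\in M_\Pi$ in the domain of the reset. Its derivative takes $\xi$ to $\xi'=\xi+rH(x)\xi$, which has a nonzero bias component. By Lemma 2, the hypothesis holds at $(\theta',\xi')$.

Lemma 3(b) now gives a vector field $X=\sum_jc_j\nabla f(\cdot,x_j)$ with $X(\theta')=0$ and $S\xi'\ne0$, where $S=DX(\theta')$ is symmetric. After replacing $X$ by $-X$ if necessary, $|e^{tS}\xi'|\to\infty$ as $t\to\infty$. Fix $t$ with $|e^{tS}\xi'|>7|\xi|$.

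The undamped program $(x_j,c_jt/K)_j$ equals $\mathrm{id}+(t/K)X+O(K^{-2})$ in $C^1$ on compact sets. Repeat it $K$ times. As $K\to\infty$, the image of $\theta'$ tends to $\theta'$ within $M_\Pi$, and the derivative tends to $e^{tS}$. Take $K$ large and append the reset, which shrinks vectors of $N_\Pi$ by a factor of at most two. ∎

### A.4 Reachability under Weight Decay

**Proposition 2.** There is $\varepsilon_0>0$, depending only on the widths and $O$, such that for $1-\varepsilon_0\le\rho<1$, every $\theta\in\mathbb R^p$ can be steered into $\theta_{\Pi(\theta)}+Z_{\Pi(\theta)}$.

*Proof.* We first prove a local claim for each $\Pi$:

> There are an open neighbourhood $U_\Pi$ of $\theta_\Pi$ and $\rho_\Pi<1$ such that, for $\rho\in[\rho_\Pi,1]$, every $\theta\in U_\Pi$ can be steered into $\theta_{\Pi(\theta)}+Z_{\Pi(\theta)}$.

Assume the claim for all strict refinements of $\Pi$. There are finitely many spaces $T_{\Pi'}$, and they are closed. So for $\theta$ near $\theta_\Pi$, the condition $\theta\in T_{\Pi'}$ implies $\theta_\Pi\in T_{\Pi'}$. Hence $\Pi(\theta)$ refines $\Pi$, with equality exactly when $\theta\in T_\Pi$. In the case of equality, the reset suffices. This covers $\Pi=\Pi_*$ and starts the induction.

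It remains to treat $\theta\notin T_\Pi$. By (7) and Lemma 5, there is $C$ with the following property for all small $\tau>0$ and all $\rho$ near $1$. If $|z|\le3\tau$ and $0<|\xi|<\tau$, some amplifier takes $\theta_\Pi+z+\xi$ to $\theta_\Pi+z'+\xi'$ with

$$2|\xi|\le|\xi'|\le C|\xi|,\qquad |z'|\le|z|+|\xi|. \tag{8}$$

Consider the compact shell

$$\mathcal K=\{\theta_\Pi+z+\xi:\ z\in Z_\Pi,\ \xi\in N_\Pi,\ |z|\le3\tau,\ \tau\le|\xi|\le C\tau\}.$$

For small $\tau$, each $\theta'\in\mathcal K$ lies in $\Theta_+$, and $\Pi'=\Pi(\theta')$ strictly refines $\Pi$. Since $\theta_\Pi\in M_{\Pi'}$, the $Z_{\Pi'}$-component $z''$ of $\theta'$ has norm at most $(3+C)\tau$. Fix $\tau$ so small that $\theta_{\Pi'}+z''$ always lies in $U_{\Pi'}\cap\Theta_+$. This point is $\Pi'$-regular, so Lemma 4 gives an undamped program from $\theta'$ into $U_{\Pi'}$.

The same program works for nearby starting points and for $\rho$ near $1$. By compactness, there is $\rho_\Pi<1$ such that, for $\rho\ge\rho_\Pi$, every point of $\mathcal K$ can be steered into $U_{\Pi'}$ for some strict refinement $\Pi'$. We take $\rho_\Pi\ge\rho_{\Pi'}$ for all these refinements.

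The reset preserves $T_\Pi$, and its derivative on $N_\Pi$ at $(\theta_\Pi,1)$ is the identity. Choose $U_\Pi$ small and increase $\rho_\Pi$ if needed. Then the reset takes each $\theta\in U_\Pi\setminus T_\Pi$ to a point $\theta_\Pi+z+\xi$ with $|z|<\tau$ and $0<|\xi|<\tau$.

Apply (8) until $|\xi|\ge\tau$. The earlier values of $|\xi|$ sum to at most $2\tau$, so $|z|\le3\tau$ throughout. We reach $\mathcal K$, and then some $U_{\Pi'}$. By avoidance, we can reach $U_{\Pi'}$ without changing $\Pi(\theta)$. The induction hypothesis proves the local claim.

Finally, start at the origin and apply the undamped step $(x_0,1)$ a total of $L+1$ times. Since $\sigma>0$ and $\sigma'>0$, equation (1) shows that $W^{L+1},W^L,\dots,W^2$ and then $W^1x_0$ become positive in turn. We arrive in $M_{\Pi_0}\cap\Theta_+$, and Lemma 4 continues the program to $\theta_{\Pi_0}$.

By continuity, this program takes a neighbourhood of the origin into $U_{\Pi_0}$ for all $\rho$ near $1$. When $\rho<1$, steps with $r=0$ bring every $\theta$ into that neighbourhood. Avoidance and the local claim for $\Pi_0$ finish the proof. ∎

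### A.5 Proof of Theorem 1

**From Programs to Probabilities.** Work in $M_\Pi$. Suppose a $k$-step program takes $\theta^\circ$ to $\theta^\bullet$. By continuity and Assumption 2, every neighbourhood of $\theta^\bullet$ has positive $P^k(\theta^\circ,\cdot)$-probability.

Suppose also that the derivative of the endpoint in $(r_1,\dots,r_k)$ is onto $M_\Pi$. The labels and the $r_j$ are related by an invertible triangular change of variables, so the derivative in the data is onto as well. Complete the endpoint map to a local diffeomorphism of the data by adding linear coordinates, and change variables. This gives neighbourhoods $U$ of $\theta^\circ$ and $Q$ of $\theta^\bullet$, and $c>0$, with

$$P^k(\theta,\cdot)\ge c\,\mathrm{Leb}|_Q\qquad(\theta\in U). \tag{9}$$

**Uniqueness and Convergence.** Decrease $\varepsilon_0$ so that the reset is defined, and has full rank in $r$, at both $\theta_\Pi$ and $\rho\theta_\Pi$. Then $\theta_\Pi$ returns to itself by full-rank programs of lengths $m$ and $m+1$. Thus (9) holds for $k=m$ and $k=m+1$, with $U=Q$ a small neighbourhood of $\theta_\Pi$ in $X_\Pi$.

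A point of $X_\Pi$ has no $Z_\Pi$-component, so Proposition 2 steers it exactly to $\theta_\Pi$. The chain on $X_\Pi$ is therefore irreducible with respect to $\mathrm{Leb}|_Q$, and aperiodic. Such a chain has at most one stationary law (Meyn and Tweedie, 2009, Proposition 10.1.1 and Theorem 10.0.1). If the law exists, the chain converges to it in total variation from almost every point for that law (Roberts and Rosenthal, 2004, Theorem 4). The cell $X_{\Pi_0}=M_{\Pi_0}$ is closed and invariant, so Lemma 1 gives a stationary law on it.

**Decomposition.** The sets $\{\theta:\Pi(\theta)=\Pi\}$ are absorbing and partition $\mathbb R^p$. A stationary law therefore restricts to an invariant measure on each of them. Under that measure, the law of the $Z_\Pi$-component is invariant under multiplication by $\rho$, so the component is zero. The restriction is thus carried by $X_\Pi$, and is either zero or a multiple of $\mu_\Pi$.

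**Densities.** Fix the inputs of a batch. The Jacobian determinant of the update (2) on $M_\Pi$ is analytic in $(\theta,y)$. At $\theta=0$ and $y=0$, the Jacobian is $\rho I-\frac\eta B\sum_j\nabla f\,\nabla f^\top$. It is positive definite, because

$$\eta|\nabla f(0,x)|^2\le\eta(1+n_L/4)<\tfrac12\le\rho.$$

So for almost every batch, the update is a local diffeomorphism off a null set. It follows that $P$ preserves absolute continuity.

Let $\nu$ be the absolutely continuous part of $\mu_\Pi$. Then $\nu P\le\nu$, and equality of total masses gives $\nu P=\nu$. Irreducibility gives $\mu_\Pi(Q)>0$, and (9) gives $\mu_\Pi\ge c\,\mu_\Pi(Q)\,\mathrm{Leb}|_Q$. Hence $\nu\ne0$, and uniqueness forces $\mu_\Pi=\nu$. ∎

### A.6 Proof of Theorem 2

Constants may depend on $n,\eta,\lambda$ but not on $B$, and $o(1)$ refers to $B\to\infty$.

Write $f=\sum_ia_i\sigma(w_i\cdot x+b_i)+b^{2}$ and $x_j=Bz_j$. Put $\alpha_i=\sqrt B\,a_i$ and $\omega_i=Bw_i$. Let $u_{ij}=\omega_i\cdot z_j+b_i$, $s_{ij}=\sigma'(u_{ij})$ and $e_j=y_j-f(\theta,x_j)$. The update becomes

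$$\begin{aligned}
\alpha_i'&=\rho\alpha_i+\eta B^{-1/2}\textstyle\sum_je_j\,\sigma(u_{ij}),\\
b_i'&=\rho b_i+\eta B^{-3/2}\alpha_i\textstyle\sum_je_js_{ij},\\
\omega_i'&=\rho\omega_i+\eta B^{1/2}\alpha_i\textstyle\sum_je_js_{ij}z_j .
\end{aligned} \tag{10}$$

Let $\Gamma=\sqrt{B(n+1)}\,|v|$, with $v$ the readout. It bounds both $|\alpha_i|$ and the Euclidean norm of $(f(\theta,x_j))_j$. Minkowski's inequality in (3) gives $\limsup_k\mathbb E\Gamma_k^4\le C$.

Start at $\theta_0\in M_\Pi$ with linearly independent $w_i,w_j$ for every pair of units in different blocks. Let $\mu$ be a limit point of $\mathbb E\pi_k$. It is stationary and carried by $M_\Pi$, and $\mathbb E_\mu\Gamma^4\le C$. For one hidden layer $Z_\Pi=0$, so $X_\Pi$ consists of the points of $M_\Pi$ where units in different blocks are not identical. It suffices to show, for two such units, say $1$ and $2$, that

$$\mu(\text{units 1 and 2 are identical})=o(1). \tag{11}$$

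Then $\mu(X_\Pi)>0$ for large $B$, and the normalized restriction of $\mu$ to $X_\Pi$ is stationary.

**Gaussian Polynomials.** Let $q:\mathbb R^B\to\mathbb R^3$ have degree at most two and be affine in each variable. Put $\|q\|^2=\mathbb E|q(y)|^2$ for standard Gaussian $y$. This is the sum of the squared coefficients, so Cauchy–Schwarz gives

$$|q(y^\circ)|\le(1+|y^\circ|^2)\|q\|\qquad\text{for every }y^\circ. \tag{12}$$

The inequality of Carbery and Wright (2001, Theorem 8), applied to the coordinate of largest norm, gives an absolute constant $C$ with

$$\mathbb P(|q|\le t\|q\|)\le C\sqrt t,\qquad\text{and hence}\qquad \mathbb E\log|q|\ge\log\|q\|-C. \tag{13}$$

**(1) Typical Sizes under $\mu$.** Put $\Omega=|\omega_1|$. In a stationary recursion $X'=\rho X+J$, iteration gives $\mathbb E|X|\le\mathbb E|J|/(1-\rho)$. The increment of $b_1$ has mean absolute value at most $CB^{-1}\mathbb E[\Gamma(1+\Gamma)]$. Thus $|b_1|<1$ with probability $1-o(1)$.

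On that event, with probability $1-o(1)$, at least $B/4$ indices have $\sigma(u_{1j})\ge\sigma(-1)$. Given $\theta$ and the inputs, $\alpha_1'$ is then Gaussian with variance at least $c$. By stationarity,

$$\mu(|\alpha_1|\le t)\le Ct+o(1),\qquad\text{uniformly in }t.$$

Next, view $\omega_1'$ as a polynomial in $y$. We claim that $\|\omega_1'\|\ge cB^{3/8}$ with probability $1-o(1)$.

- If $\Omega\ge\sqrt B$, apply (12) at zero residuals to get $\|\omega_1'\|\ge\rho\Omega/(1+\Gamma^2)$.
- If $\Omega<\sqrt B$, then with probability $1-o(1)$ some index has $|\omega_1\cdot z_j|\le1$ and $|z_j|\ge1$. When $|b_1|<1$ and $|\alpha_1|\ge B^{-1/8}$, the coefficient of $y_j$ has norm at least $cB^{3/8}$.

By (13) and stationarity, $\Omega\ge B^{1/4}$ with probability $1-o(1)$. Integration along $\omega_1$ gives $\mathbb E[s_{1j}^2|z_j|^2\mid\theta]\le C/(1+\Omega)$. Therefore (10) and Cauchy–Schwarz give

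$$\mathbb E_\mu\Omega\le CB\,\mathbb E_\mu\bigl[\Gamma(1+\Gamma)(1+\Omega)^{-1/2}\bigr]=o(B).$$

Consequently, for any fixed $c_0,K>0$, with $\mu$-probability $1-o(1)$,

$$|b_1|<1,\qquad 1<\Omega<c_0B,\qquad B\alpha_1^2/\Omega>K. \tag{14}$$

**(2) Repulsion.** Let $\chi=\omega_1\times\omega_2$. Given $\theta$ and the inputs, $\chi'$ is quadratic in $y$. It is affine in each variable because $z_j\times z_j=0$. By (12),

$$\|\chi'\|\ge\rho^2|\chi|/(1+\Gamma^2). \tag{15}$$

In particular, $\chi$ stays nonzero almost surely along the run. The coefficient of $y_jy_k$ gives a second bound,

$$\|\chi'\|\ge\eta^2B\,|\alpha_1\alpha_2|\;|s_{1j}s_{2k}-s_{1k}s_{2j}|\;|z_j\times z_k|. \tag{16}$$

Let $\mathcal G$ be the set of points that satisfy (14) and have units 1 and 2 identical. Consider $\theta$ sufficiently close to a point of $\mathcal G$, with $\chi\ne0$. Each index satisfies $\omega_1\cdot z_j\in[3,4]$ with probability at least $c/\Omega$. For a small fixed $c_0$, there are two such indices with probability at least $0.9$. Let $j,k$ be the first two. The components of $z_j,z_k$ perpendicular to $\omega_1$ are still independent standard Gaussians.

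The component of $\omega_2$ perpendicular to $\omega_1$ has length $|\chi|/\Omega$. Let $t$ be the coordinate of $z_j$ in that direction. Of the four factors $s_{1j},s_{1k},s_{2j},s_{2k}$, only $s_{2j}$ depends on $t$. For $|t|\le3$, both $u_{2j}$ and $u_{1k}$ lie in $[1,6]$, where $\sigma'$ and $|\sigma''|$ are bounded below.

Thus $s_{1j}s_{2k}-s_{1k}s_{2j}$ is monotone in $t\in[-3,3]$, with slope at least $c|\chi|/\Omega$ in absolute value. Its absolute value exceeds $c'|\chi|/\Omega$ with probability at least $0.9$. Also $|z_j\times z_k|\ge c'$ with probability at least $0.9$. By (14) and (16), $\|\chi'\|\ge cK|\chi|$ with probability at least $\frac12$.

Combining this with (13) and (15), we can choose $C$ so that

$$G(\theta):=\mathbb E_\theta\log|\chi'|-\log|\chi|+\log(1+\Gamma^2)+C$$

is nonnegative wherever $\chi\ne0$, and is at least $\frac12\log(cK)$ at such points in an open neighbourhood $U$ of $\mathcal G$.

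**(3) Averaging.** For fixed $B$, Lemma 1 bounds $\mathbb E\log|\chi_k|$ from above uniformly in $k$. Summing $G$ along the run and telescoping gives $\limsup_k\mathbb E\pi_k(G)\le C'$, with $C'$ independent of $B$ and $K$. For $K>1/c$, the portmanteau theorem yields

$$\mu(\mathcal G)\le\mu(U)\le\frac{2C'}{\log(cK)} .$$

Condition (14) fails with probability $o(1)$. Letting $B\to\infty$ and then $K\to\infty$ proves (11). The exact count follows from Theorem 1. ∎

### A.7 Proof of Theorem 3

Every dropout mask has positive probability, so each step of a program may now specify a mask. Fix $\rho\in[\frac12,1)$.

As in Appendix A.4, $L+1$ steps with no units dropped take the origin into $\Theta_+$. Suppose two units $i,j$ of a layer have equal biases. If only $j$ is dropped, the bias gradient is zero for $j$ and positive for $i$. A step with small $r$ therefore separates their biases, keeps unequal biases unequal, and stays in $\Theta_+$. We thus reach $\theta'\in\Theta_+$ with distinct biases in each layer.

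By Lemma 2, applied layer by layer, every point $\rho^j\theta'$ is $\Pi_*$-regular. By Lemma 3(a), we can successively choose $x_1,\dots,x_p\in O$ so that the vectors $\nabla f(\rho^{j-1}\theta',x_j)$ form a basis of $\mathbb R^p$. Append the steps $(x_j,r_j)$ with no units dropped. At $r=0$, the derivative of the endpoint has columns $\rho^{p-j}\nabla f(\rho^{j-1}\theta',x_j)$, so it is invertible. Hence (9) holds with $U$ an open neighbourhood of the origin.

Let $\mathcal K$ be compact, and choose $t$ with $\rho^t\mathcal K\subset U$. The function $\theta\mapsto P^t(\theta,U)$ is positive on $\mathcal K$ and lower semicontinuous, so it has a positive lower bound there. Thus $P^{t+k}(\theta,\cdot)\ge c'\,\mathrm{Leb}|_Q$ for all $\theta\in\mathcal K$.

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose a kernel $\tilde P$ satisfies $\tilde PV\le\gamma V+K$ with $\gamma<1$, and dominates a fixed nonzero measure on $\{V\le R\}$ for some $R>2K/(1-\gamma)$. Then it has a unique stationary law, and the total variation distance to that law decays geometrically with prefactor $C(1+V)$.

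By Lemma 1, all powers of $P$ satisfy the drift condition with the same $\gamma$ and $K$. Fix $R$, take $\mathcal K=\{V\le R\}$, and apply the theorem to $P^{t+k}$. If $\mu$ is its stationary law, then $\mu P$ is also stationary for $P^{t+k}$, so $\mu P=\mu$. The bound extends to intermediate times because $P$ does not increase total variation distance. Absolute continuity follows as in Appendix A.5, after conditioning on the masks. ∎
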